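# Rank Constraints in Hawkes Processes with Latent Confounders Are Matching Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods detect latent subprocesses in a Hawkes process from the rank of a cross-covariance matrix. The matrix relates the present of some target subprocesses to the past of the others, after the targets' own past has been partialled out. We determine what this rank measures in an arbitrary causal graph, with cycles and any number of latent subprocesses. Under a common decay function, the generic rank is the size of a maximum matching between the targets and those direct parents that are connected to the other observed subprocesses. The formula extends to node-specific decays and, with matchings replaced by independent matchings, to a broad class of edge-specific decays. In particular, symmetric paths through distinct latent intermediates do not generically lower the rank, contrary to a published criterion. The formula also identifies overlapping latent confounders that no pairwise rank test detects.

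## 1 Introduction

Event data from neural, financial and communication systems are often modeled by multivariate Hawkes processes (Hawkes, 1971). Usually only some subprocesses are recorded, and the others can confound them.

Jin and Huang (2026) proposed finding such confounders through rank constraints. They assume that all excitation functions share one decay function, and they test cross-covariance matrices in which the lags of the targets appear on both sides. Their criterion states that a confounder of two targets produces a rank deficiency when it reaches them through acyclic latent paths of equal length. They also assume that every rank constraint in the data is entailed by the graph.

This raises a question: *which constraints of this kind does a graph entail?* Trek separation (Sullivant et al., 2010) does not settle it. That theorem gives each edge of the time-unrolled graph a free coefficient, whereas here one weight governs an edge at every lag and every time.

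We show that the answer depends only on the direct parents of the targets and on a connectivity condition. Conditioning on the past of a target acts as a filter on its latent parent. Different parents receive different filters, so their contributions cannot generically cancel. Our contributions are as follows.

- We give an exact formula for the generic rank, and identify the null space, for every graph. The result covers continuous and discrete time and does not require a common decay function (Theorem 4.5).
- We characterize rank deficiency for a pair of targets. This corrects the symmetric path criterion, for which we also give an explicit counterexample (Proposition 4.2 and Corollary 4.6).
- We recover the number, children and relative weights of overlapping confounders from one matrix, under a condition that requires no pure children (Theorem 5.1).

## 2 Related Work

**Hawkes Processes.** Second-order statistics determine a fully observed Hawkes process (Bacry and Muzy, 2016), and Kirchner (2016) connects the process to autoregressive models. The closest work is Jin and Huang (2026), whose statistic we study. Jung and Lee (2026) treat an unobserved common signal using higher-order cumulants, temporal restrictions and proxies.

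**Causal Discovery.** Separation criteria for local independence and Granger noncausality (Eichler, 2007; Didelez, 2008; Mogensen and Hansen, 2020) concern the case of rank zero. Intermediate ranks correspond to the subspace Granger noncausality of Al-Sadoon (2014). Reiter et al. (2024) prove a trek separation theorem for spectral densities of autoregressive processes. Their ranks are taken over a field of rational functions and differ from the time-domain ranks considered here.

Matchings appear as edge ranks in static models (Dai et al., 2026), and in conditions on equal-time covariances of linear diffusions (Garcez Vicente and Salehkaleybar, 2026). To our knowledge, no earlier result computes the present statistic for general graphs. Our proof borrows from faithfulness arguments the idea of specializing to a singly connected subgraph (Meek, 1995). It also uses an argument on zero divisors that goes back to McCoy (1942).

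## 3 Partially Observed Hawkes Model and Its Rank Statistic

### 3.1 Multivariate Hawkes Process

Let $\mathcal G$ be a directed graph on a finite set $V$ of subprocesses. Cycles and self-loops are allowed. An edge $j\to i$ carries the excitation function $\phi_{ij}=a_{ij}w_{ij}$, with a *weight* $a_{ij}>0$ and a *shape* $w_{ij}\ge0$ of total mass one. For non-edges, $a_{ij}=0$ and $\phi_{ij}=0$. The matrix $A=(a_{ij})$ has spectral radius below one.

The stationary Hawkes process has intensities
$$\lambda_i(t)=\mu_i+\sum_j\int_{(-\infty,t)}\phi_{ij}(t-s)\,dN_j(s),\qquad \mu_i>0,$$
and mean rates $d=(I-A)^{-1}\mu$. We also treat the stationary discrete-time model
$$N_i^{(n)}=\mu_i+\sum_j\sum_{k\ge1}\phi_{ij}(k)N_j^{(n-k)}+\varepsilon_i^{(n)},$$
whose noise terms are centered and uncorrelated, with variances $d_i>0$.

A property is *generic* if it holds for almost every $(A,\mu)$ in continuous time, or almost every $(A,d)$ in discrete time. The graph and the shapes stay fixed, so a common decay function remains common.

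**Assumption 1 (Shapes).** In continuous time, every shape is bounded and nonincreasing, and each subprocess $j$ satisfies one of the following conditions.

- (a) All edges leaving $j$ have the same shape.
- (b) Each shape leaving $j$ agrees, for large $s$, with a linear combination of functions $s^ke^{-\gamma s}$, with integers $k\ge0$ and $\gamma>0$. This includes all shapes of bounded support.

In discrete time, every shape is positive at lag 1 and vanishes beyond some lag $K$, and each subprocess $j$ satisfies the following condition.

- (c) The unit impulse at lag 1 is not a linear combination of the shapes leaving $j$.

A common decay function satisfies (a). It satisfies (c) exactly when it has at least two nonzero lags.

### 3.2 Definition of the Statistic

Let $Y_i$ be the centered intensity of $i$ at time zero. In discrete time, this is the centered version of $N_i^{(0)}-\varepsilon_i^{(0)}$. For $B\subseteq V$, let $\Pi_B$ be the orthogonal projection onto the closed linear span of the centered counts of $B$ before time zero.

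**Definition 3.1 (Excess Rank).** A *test* consists of three sets of observed subprocesses: targets $S$, a conditioning set $C\supseteq S$, and a reference set $R$ disjoint from $C$. Its *excess rank* is the rank of the $|S|\times|S|$ matrix
$$\Omega=\operatorname{Cov}\big((\Pi_{C\cup R}-\Pi_C)Y_S\big).$$

Thus $c\in\ker\Omega$ means that, given the past of $C$, the past of $R$ does not improve the linear prediction of $c^\top Y_S$.

## 4 Rank Characterization in Partially Observed Hawkes Processes

### 4.1 From Finite Windows to the Whole Past

Let $\mathbf S$ be the centered current counts of $S$. Let $\mathbf C$ and $\mathbf R$ be the centered counts of $C$ and $R$ in the preceding $m$ bins. Put $\Omega_m=\operatorname{Cov}((\Pi_{\mathbf C\cup\mathbf R}-\Pi_{\mathbf C})\mathbf S)$, where the projections are onto the spans of these variables. Taking a Schur complement gives
$$\operatorname{rank}\Sigma_{\mathbf S\cup\mathbf C,\;\mathbf C\cup\mathbf R}=|\mathbf C|+\operatorname{rank}\Omega_m.\tag{1}$$
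The matrices in Proposition 4.5 and Theorems 4.7 and 4.8 of Jin and Huang (2026) have this form, with current counts from outside $S$ added to $\mathbf C$ or $\mathbf R$.

**Proposition 4.1 (Limit of the Window Statistic).** In discrete time, $\Omega_m\to\Omega$ as $m\to\infty$. For a Hawkes process with bin width $\Delta$, we have $\Delta^{-2}\Omega_m\to\Omega$ as $\Delta\to0$ and $m\Delta\to\infty$. The latter limit is unchanged if current counts from outside $S$ are added to $\mathbf C$ or $\mathbf R$.

The proof is in Appendix B.

### 4.2 From Symmetric Paths to Matchings

Consider the graph
$$O_3\to L_1,\qquad L_1\to L_2\to O_1,\qquad L_1\to L_3\to O_2,\tag{2}$$
where the $L_i$ are latent and all edges have one shape $w$. Take $S=C=\{O_1,O_2\}$ and $R=\{O_3\}$. The two paths from $L_1$ have equal length, so the two targets have proportional covariances with the past of $O_3$.

Conditioning changes this. The past of $O_1$ carries information about the noise of $L_2$, and the past of $O_2$ about the noise of $L_3$. The relevant signal-to-noise ratios are
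$$t_1=a_{O_1L_2}^2\,d_{L_2}/d_{O_1},\qquad t_2=a_{O_2L_3}^2\,d_{L_3}/d_{O_2}.$$
For $w(s)=e^{-s}$, conditioning within branch $i$ replaces $e^{-s}$ by $e^{-\sqrt{1+t_i}\,s}$, as in the Kalman–Bucy filter. Exponentials with different rates cannot cancel.

**Proposition 4.2 (Symmetric Paths Can Have Full Rank).** Under Assumption 1, this test has excess rank 2 if and only if $t_1\ne t_2$. If instead time is discrete and $w$ is the unit impulse at lag 1, the excess rank is at most 1.

The proof is in Appendix E. The general rule requires two graphical notions.

**Definition 4.3 (Active Subprocess).** Delete all edges leaving $C$, and all nodes that have no directed path, possibly of length zero, to $C\cup R$. Let $\mathcal G^*$ be the union of the connected components of the remaining graph that meet $R$, where connectivity ignores directions. The nodes of $\mathcal G^*$ outside $C$ are *active*.

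This is the usual pruning construction for d-separation (Darwiche, 2009).

**Definition 4.4 (Independent Matching).** An *independent matching* is a set of edges from active nodes into $S$ with two properties: their heads are distinct, and the edges sharing any one tail have linearly independent shapes. Let $\nu$ be the largest size of such a set.

If each shape depends only on the tail of its edge, an independent matching is an ordinary bipartite matching.

**Theorem 4.5 (Matching Formula).** Under Assumption 1, every test in every graph has excess rank at most $\nu$. Generically,
$$\operatorname{rank}\Omega=\nu,\qquad \ker\Omega=\mathcal N:=\Big\{c\in\mathbb R^S:\ \sum_{s\in S}c_s\phi_{sp}=0\ \text{ for every active }p\Big\}.$$

The proof is in Appendices C and D. By Rado's theorem on independent transversals (Rado, 1942), the rank can also be written as
$$\nu=\min_{S'\subseteq S}\Big(|S\setminus S'|+\sum_{p\text{ active}}\dim\operatorname{span}\{\phi_{sp}:s\in S'\}\Big).$$
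The latent network behind the direct parents matters only through which parents are active. Its path lengths, bottlenecks and cycles have no further effect on the generic rank. Proposition 4.2 shows that condition (c) cannot be dropped.

### 4.3 Consequences for Latent Confounder Tests

**Corollary 4.6 (Pairs of Targets).** Under Assumption 1, suppose that $S=\{O_1,O_2\}$ and that each target has an active parent. The generic excess rank is 1 if a single subprocess $p$ is the only active parent of both targets and $w_{O_1p}=w_{O_2p}$. Otherwise it is 2.

Indeed, this is the only way to avoid an independent matching of size two. A shared shape is therefore necessary on the two edges leaving $p$, and unnecessary elsewhere.

**Corollary 4.7 (Finite Windows).** In discrete time under Assumption 1, suppose that every parent of $S$ outside $C$ is active. Generically, the matrix in (1) has rank $m|C|+\nu$ for all sufficiently large $m$. This remains true if the current counts of $R$ are added to $\mathbf R$.

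The proof is in Appendix E.

Graph (2) meets the graphical conditions of Proposition 4.5 of Jin and Huang (2026), which predicts rank $2m+1$. Generically, for large $m$, the rank is $2m+2$. Adding self-loops at $L_1$ and at the observed nodes does not change this. The separating set in their proof misses treks such as $O_1^{(n)}\leftarrow L_2^{(n-2)}\to O_1^{(n-1)}$.

Their Theorem 4.8, on confounders of confounders, is affected in the same way. Consider
$$O_5\to L_1\to\{L_2,L_3\},\qquad L_2\to\{O_1,O_2\},\qquad L_3\to\{O_3,O_4\}.$$
That theorem predicts a deficiency for $S=\{O_1,O_3\}$, $C=\{O_1,\dots,O_4\}$ and $R=\{O_5\}$. Here $\nu=2$. By Proposition 4.1, the matrix generically has full rank for fine bins and long windows.

For a confounder that is the only active parent of both targets, Corollary 4.6 confirms the deficiency they predict.

## 5 Rank-Based Discovery of Overlapping Confounders

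Suppose that each shape depends only on the tail of its edge, and take $S=C$. Let $P$ be the set of active parents of $C$. Theorem 4.5 then says that, generically,
$$\operatorname{range}\Omega=\operatorname{range}A_{C,P}.\tag{3}$$
For $J\subseteq P$, let $\operatorname{ch}(J)$ be the set of children of $J$ in $C$. The next result applies to (3) the sparsest-basis idea that Adams et al. (2021) use for static models.

**Theorem 5.1 (Identifiability of the Active Parents).** In this setting, under Assumption 1, suppose that
$$|\operatorname{ch}(J)|\ge|J|+\max_{p\in J}|\operatorname{ch}(p)|\qquad\text{for all }J\subseteq P\text{ with }|J|\ge2.$$
Generically, $\operatorname{rank}\Omega=|P|$. Moreover, up to order and scale, the columns of $A_{C,P}$ are the unique basis of $\operatorname{range}\Omega$ with the fewest nonzero entries.

The proof is in Appendix F. Edges within $C$ and among latent subprocesses are unrestricted. The recovered parents are all latent if $C\cup R$ contains every observed subprocess and no edge runs from $R$ to $C$.

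For example, let $C$ consist of nine children of three latent subprocesses, with each pair of latent subprocesses sharing three children. Let $R$ be a tenth observed subprocess that excites one of the three. Every pair of children has full excess rank, so pair tests find nothing. The condition of Theorem 5.1 reads $9\ge|J|+6$, so all three confounders and their children are identified.

## 6 Conclusion and Future Work

Once the past of the targets is partialled out, the generic cross-covariance rank is a matching number of their direct parents. Such ranks can resolve overlapping confounders, but a bottleneck behind distinct parents does not lower them. Detecting that bottleneck calls for another statistic, such as the spectral ranks of Reiter et al. (2024).

Our results concern population ranks. A nonzero eigenvalue can be small, as in (2) when $t_1$ is close to $t_2$, and a finite-sample test may miss it. We have not analyzed that regime. We also leave open the formula for edge-specific shapes outside condition (b), such as distinct power laws leaving one node.

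## References

- J. Adams, N. R. Hansen and K. Zhang. Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.
- M. M. Al-Sadoon. Geometric and long run aspects of Granger causality. *J. Econometrics* 178, 2014.
- E. Bacry and J.-F. Muzy. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. *IEEE Trans. Inf. Theory* 62, 2016.
- H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.
- A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.
- V. Didelez. Graphical models for marked point processes based on local independence. *J. R. Stat. Soc. B* 70, 2008.
- M. Eichler. Granger causality and path diagrams for multivariate time series. *J. Econometrics* 137, 2007.
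- A. L. Garcez Vicente and S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310, 2026.
- A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58, 1971.
- S. Jin and B. Huang. Causal structure learning in Hawkes processes with complex latent confounder networks. *ICLR*, 2026. arXiv:2508.11727.
- J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.
- M. Kirchner. Hawkes and INAR(∞) processes. *Stochastic Process. Appl.* 126, 2016.
- P. D. Lax. Translation invariant spaces. *Acta Math.* 101, 1959.
- N. H. McCoy. Remarks on divisors of zero. *Amer. Math. Monthly* 49, 1942.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- S. W. Mogensen and N. R. Hansen. Markov equivalence of marginalized local independence graphs. *Ann. Statist.* 48, 2020.
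- R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.
- N.-D. Reiter, J. Wahl, A. Gerhardus and J. Runge. Causal inference on process graphs, part II: causal structure and effect identification. arXiv:2406.17422, 2024.
- S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.

# Appendix

## A Partial Covariances as a Linear System

Let $\mathcal H$ be $L^2(0,\infty)$ in continuous time and $\ell^2(\{1,2,\dots\})$ in discrete time. A shape $w$ defines the contraction $Wf=w*f$ on $\mathcal H$. Its adjoint is $(W^*f)(x)=\int w(s)f(x+s)\,ds$, with a sum in discrete time. Put $\Phi_{ij}=a_{ij}W_{ij}$.

For $f\in\mathcal H$, let $X_i(f)$ be the integral of the centered past of $N_i$, with weight $f(s)$ at time $-s$. Define $\varepsilon_i(f)$ in the same way from the noise, which is $dN_i-\lambda_i\,dt$ in continuous time. These are bounded linear maps into the square-integrable random variables, because the spectral density is bounded (Hawkes, 1971). The model equations and the martingale isometry give
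$$X_i(f)=\sum_jX_j(\Phi_{ij}f)+\varepsilon_i(f),\qquad \mathbb E[\varepsilon_i(f)\varepsilon_j(g)]=\delta_{ij}d_i\langle f,g\rangle,\qquad Y_i=\sum_jX_j(\phi_{ij}).\tag{4}$$

It follows that $\sum_jX_j(f_j)=\sum_i\varepsilon_i(\eta_i)$ whenever $f_j=\eta_j-\sum_i\Phi_{ij}\eta_i$ for all $j$. The map $\eta\mapsto f$ is invertible by a Neumann series. Hence $f\mapsto\sum_jX_j(f_j)$ is bounded below, and the range of $\Pi_B$ consists exactly of the variables $\sum_{j\in B}X_j(f_j)$. This also shows that the covariance matrix of $\mathbf C$ in (1) is invertible.

Given *sources* $\alpha\in\mathcal H^V$ and $\beta\in\mathcal H^{V\setminus C}$, consider the following system for $\xi,\eta\in\mathcal H^V$, subject to $\xi_i=0$ for $i\in C$:
$$\xi_i=\sum_j\Phi_{ij}^*\xi_j+d_i\eta_i+\alpha_i\qquad(i\in V),\tag{5}$$
$$\eta_j=\sum_i\Phi_{ij}\eta_i+\beta_j\qquad(j\notin C).\tag{6}$$

Let $\Theta$ be the set of pairs $(A,d)$ such that $d>0$, the matrix $A$ is real and supported on the edges of $\mathcal G$, and $(|a_{ij}|)$ has spectral radius below one. This set is open and connected.

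**Lemma A.1.** On $\Theta$, the system has a unique solution, which depends analytically on $(A,d)$. The solution satisfies
$$\sum_id_i\|\eta_i\|^2=\langle\xi,\beta\rangle-\langle\alpha,\eta\rangle.\tag{7}$$
For $c\in\mathbb R^S$, let $F(c)$ be the component $\xi_R$ of the solution with $\alpha=0$ and $\beta_j=\sum_sc_s\phi_{sj}$. At the parameters of the model, $\ker F=\ker\Omega$.

*Proof.* Define $\mathsf L:\mathcal H^{V\setminus C}\to\mathcal H^V$ by $(\mathsf L\xi)_i=\xi_i-\sum_j\Phi_{ij}^*\xi_j$, with $\xi_C=0$. It is a restriction of an invertible operator, so it is bounded below. With $D=\operatorname{diag}(d)$, the system reads $\mathsf L\xi=D\eta+\alpha$ and $\mathsf L^*\eta=\beta$. Its unique solution is
$$\xi=(\mathsf L^*D^{-1}\mathsf L)^{-1}(\beta+\mathsf L^*D^{-1}\alpha),\qquad\eta=D^{-1}(\mathsf L\xi-\alpha),$$
which is analytic. Pairing $\mathsf L\xi=D\eta+\alpha$ with $\eta$ gives (7).

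Let $Z=(I-\Pi_C)c^\top Y_S$. Then $Z=\sum_jX_j(f_j)$, where $f_j=\sum_sc_s\phi_{sj}$ for $j\notin C$. Writing $Z=\sum_i\varepsilon_i(\eta_i)$ gives (6). Define $\xi_i$ by $\langle\xi_i,f\rangle=\mathbb E[ZX_i(f)]$. Then $\xi_C=0$, and (4) gives (5). Finally, $c^\top\Omega c=\|\Pi_{C\cup R}Z\|^2$, which vanishes exactly when $\xi_R=0$. ∎

We also apply the uniqueness statement and (7) to subgraphs, with $C$ restricted to their nodes.

**Lemma A.2.** Under Assumption 1, each $W$ is injective and each $W^*$ has a finite-dimensional kernel. In continuous time, $W^*$ is injective.

*Proof.* Injectivity of $W$ follows by taking Laplace transforms or generating functions. In discrete time, $W^*f=0$ is a linear recurrence of finite order.

In continuous time, write $w(s)=\varrho((s,\infty))$ almost everywhere, for a finite nonzero measure $\varrho$ on $(0,\infty)$. Then $(W^*f)(x)=\int\varrho(dr)\int_x^{x+r}f$. If this vanishes, differentiating and pairing with $f$ gives
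$$\int\big(\|f\|^2-\langle f(\cdot+r),f\rangle\big)\,\varrho(dr)=0.$$
The integrand is nonnegative, and it vanishes only if $f$ has period $r$. A periodic function in $L^2(0,\infty)$ is zero. ∎

## B Proof of Proposition 4.1

Finitely supported sequences are dense in $\mathcal H$ in discrete time. In continuous time, every element of $\mathcal H$ is a limit of step functions on the $m$ bins. Hence the finite-window projections converge strongly to $\Pi_C$ and $\Pi_{C\cup R}$. In discrete time this proves the claim, since the current noise is orthogonal to the past.

In continuous time, the centered count of $i$ on $(0,\Delta]$ is $\Delta\bar Y_i+M_i$. Here $\bar Y_i$ is the average centered intensity over the bin. The martingale increments $M_i$ have variance $d_i\Delta$ and are orthogonal to each other and to the past. Since translation is continuous in $L^2$, we have $\bar Y_i\to Y_i$ in mean square. Thus the projections of $U_s=\bar Y_s+M_s/\Delta$ converge to the corresponding projections of $Y_s$, which gives the limit.

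For $k\notin S$, let $e_k=\Delta^{-1/2}(\Delta\bar Y_k+M_k)$ be the rescaled current count. Let $Q$ be either finite-window projection. Then $\|Qe_k\|=O(\sqrt\Delta)$, and the Gram matrix of the variables $(I-Q)e_k$ tends to $\operatorname{diag}(d_k)$. Moreover,
$$\mathbb E[U_se_k]=\Delta^{1/2}\,\mathbb E[\bar Y_s\bar Y_k]+\Delta^{-1/2}\,\mathbb E\big[(\bar Y_s-Y_s)M_k+M_s(\bar Y_k-Y_k)\big]\to0.$$
Since $\|QU_s\|$ is bounded, $\mathbb E[U_s(I-Q)e_k]\to0$ as well. Adding these counts therefore changes each projection of $U_s$ by $o(1)$. ∎

## C Preliminaries for the Proof of Theorem 4.5

The first lemma shows that conditioning can move a family of shapes out of any prescribed finite-dimensional space.

**Lemma C.1.** Under Assumption 1, let $w_1,\dots,w_k$ be linearly independent shapes of edges with a common tail. Let $\mathcal W$ be their span, and put $T_j=W_jW_j^*$. For every finite-dimensional subspace $E\subset\mathcal H$, there is $t\in(0,\infty)^k$ such that
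$$E\cap\Big(I+\sum_jt_jT_j\Big)^{-1}\mathcal W=\{0\}.$$

*Proof.* Suppose not. The operator $I+\sum_jt_jT_j$ induces a map $E\to\mathcal H/\mathcal W$, represented by a finite matrix that is affine in $t$. This matrix has a nontrivial kernel throughout the open orthant, and hence over the field $\mathbb R(t)$. Clearing denominators gives a nonzero polynomial $y(t)$ with coefficients in $E$ such that
$$\Big(I+\sum_jt_jT_j\Big)y(t)\quad\text{has all its coefficients in }\mathcal W.\tag{8}$$

**Case (a).** Here $k=1$. The leading coefficient $z\neq0$ of $y$ satisfies $w_1*(W_1^*z)=\gamma w_1$ for a scalar $\gamma$. Thus the Laplace transform of $W_1^*z$ is the constant $\gamma$. It tends to zero at $+\infty$, so $W_1^*z=0$. This contradicts Lemma A.2.

**Case (b).** Complexify $\mathcal H$, and identify it by the Laplace transform with the Hardy space $H^2$ of the right half-plane. Write $\mathsf M_u$ for multiplication by $u\in H^\infty$, so that $W_j=\mathsf M_{\hat w_j}$. We use the Beurling–Lax theorem: every nonzero closed subspace invariant under right translations equals $\theta H^2$ for an inner function $\theta$ (Lax, 1959).

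Let $\mathcal M$ be the closed span of the functions $w_j(\cdot+r)$, $r\ge0$. Their restrictions to a sufficiently distant half-line lie in a finite-dimensional space, so $\mathcal M\ne\mathcal H$. Therefore $\mathcal M^\perp=\theta H^2$ for an inner function $\theta$.

On the imaginary axis, $w_j\perp\theta H^2$ says that $u_j:=\theta\,\overline{\hat w_j}$ belongs to $H^2$. It is bounded, so it also belongs to $H^\infty$. We have $\mathsf M_\theta^*w_j=0$ and $\mathsf M_\theta^*W_j=\mathsf M_{u_j}^*$. Applying $\mathsf M_\theta^*$ to (8) gives
$$\Big(\mathsf M_\theta^*+\sum_jt_j\mathsf M_{u_j}^*W_j^*\Big)y(t)=0.$$

The operator coefficients in this identity commute. We show, by McCoy's argument, that they have a common nonzero null vector. Substitute $t_j=\tau^{n_j}$, with distinct positive exponents chosen so that $y$ remains nonzero. Write the resulting operator polynomial as $\Psi=\sum_n\Psi_n\tau^n$. Among the nonzero $\mathcal H$-valued polynomials annihilated by $\Psi$, choose $y'$ of least degree, with leading coefficient $z$.

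Suppose that some $\Psi_ny'$ is nonzero, and take the largest such $n$. The top coefficient of the identity $\sum_{l\le n}\tau^l\Psi_ly'=0$ gives $\Psi_nz=0$. Then $\Psi_ny'$ has smaller degree than $y'$ and is annihilated by $\Psi$, a contradiction. Thus every $\Psi_n$ annihilates $y'$, and hence $z$.

Since $W_j^*$ is injective and commutes with $\mathsf M_{u_j}^*$, the vector $z$ is orthogonal to $\theta H^2+\sum_ju_jH^2$. The closure of this sum is therefore $\gamma H^2$ for a nonconstant inner function $\gamma$, which divides $\theta$ and every $u_j$. Put $\theta'=\theta/\gamma$. Then $\theta'\,\overline{\hat w_j}=u_j/\gamma\in H^2$, so $w_j\perp\theta'H^2$ for all $j$. It follows that $\theta'H^2\subseteq\mathcal M^\perp=\gamma\theta'H^2$, which forces $\gamma$ to be constant. This is a contradiction.

**Case (c).** By (8) and induction on total degree, every coefficient of $y$ has finite support. Choose a positive $t$ with $z=y(t)\ne0$. Let $n$ be the last nonzero lag of $z$, and let $K'$ be the last nonzero lag among the $w_j$. Condition (c) gives $K'\ge2$.

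If $n=1$, then $T_jz=0$ for every $j$, so $z\in\mathcal W$, contrary to (c). If $n\ge2$, then the value of $(I+\sum_jt_jT_j)z$ at lag $n+K'-1$ is
$$z(n)\sum_jt_jw_j(1)w_j(K')\ne0.$$
This lag exceeds $K'$, contrary to (8). ∎

The second lemma shows that a tree carries a source to $R$ with only a finite-dimensional loss. Call a subgraph an *admissible forest* if it has the following properties:

- it has no undirected cycle, where self-loops and two-cycles count as cycles;
- none of its edges leaves $C$;
- each component contains exactly one node of $R$;
- each node has a directed path, within the subgraph, to $C\cup R$.

**Lemma C.2.** Consider (5)–(6) on an admissible forest with nonzero weights and $d\equiv1$. Fix a node $v$, and let the only source be either $\alpha_v=g$ or $\beta_v=g$. Then the map $g\mapsto\xi_R$ has a finite-dimensional kernel.

*Proof.* Work in the component of $v$, and let $r$ be its node in $R$. Impose the conditions $\xi_j\perp\ker W_{ij}^*$ for all edges $j\to i$. By Lemma A.2, these are finitely many linear conditions on $g$. It suffices to show that, together with $\xi_r=0$, they force $g=0$. Under these conditions, every edge $j\to i$ satisfies
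$$\Phi_{ij}^*\xi_j=0\ \Rightarrow\ \xi_j=0,\qquad\Phi_{ij}\eta_i=0\ \Rightarrow\ \eta_i=0.\tag{9}$$

Let $r=v_0,\dots,v_n=v$ be the path from $r$ to $v$. For $k<n$, delete the edge between $v_k$ and $v_{k+1}$, and let $\mathcal T_k$ be the component of $r$. On $\mathcal T_k$, the deleted edge acts as a single source $g_k$ at $v_k$. This source has type $\alpha$ if the edge enters $v_k$, and type $\beta$ if it leaves $v_k$. Let $\mathcal T_n$ be the whole tree and $g_n=g$.

We prove that $g_k=0$ by induction on $k$. Put $u=v_k$. We know that
$$\text{either}\quad u\notin C\text{ and }\xi_u=0,\qquad\text{or}\quad\eta_u=0.$$
For $k=0$, this is the assumption $\xi_r=0$. For $k>0$, it follows from $g_{k-1}=0$ and (9). We now work in $\mathcal T_k$, and call the components of $\mathcal T_k-u$ *branches*.

*Source of type $\beta$.* If $\eta_u=0$, every branch attached through a parent of $u$ receives a zero source. The solution vanishes on those branches by uniqueness, and (5) gives $\xi_u=0$. So $\xi_u=0$ under either alternative. Then (7) gives $\eta=0$, and (6) gives $g_k=0$.

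*Source of type $\alpha$.* If $u\notin C$ and $\xi_u=0$, every branch attached through a child of $u$ receives a zero source. The solution vanishes there, and (6) gives $\eta_u=0$. So $\eta_u=0$ under either alternative, and (7) gives $\eta=0$.

By (5), $\xi$ now vanishes outside $u$ and its descendants, and $\xi_u=g_k$. Take a directed path from $u$ to $C\cup\{r\}$. It lies in $\mathcal T_k$, because the deleted edge, if there is one, enters $u$. Since the graph is a tree, $\xi_i=\Phi_{ij}^*\xi_j$ along each edge $j\to i$ of this path. At its endpoint, $\xi$ is zero. Applying (9) backward along the path gives $g_k=0$. ∎

## D Proof of Theorem 4.5

**Step 1: Upper bound.** Let $c\in\mathcal N$, and consider the system defining $F(c)$. A node with no directed path to $C\cup R$ has zero source, since $S\subseteq C$. Its children have no such path either. Thus (6) gives $\eta=0$ on all such nodes.

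Edges leaving $C$ do not contribute to (5)–(6). The equations on $\mathcal G^*$ therefore form a closed system. Its sources vanish because $c\in\mathcal N$, so $\xi_R=0$. This proves $\mathcal N\subseteq\ker\Omega$.

The codimension of $\mathcal N$ is the rank of the family
$$\sum_{p\text{ active}}a_{sp}\,(e_p\otimes w_{sp}),\qquad s\in S,$$
where the $e_p$ are coordinate vectors. Suppose that $k$ of these vectors are independent. Expanding their exterior product shows that one summand can be chosen from each so that the chosen summands are independent. The corresponding edges form an independent matching. Hence
$$\operatorname{rank}\Omega\le\operatorname{codim}\mathcal N\le\nu.\tag{10}$$

**Step 2: Reduction to one parameter value.** Fix an independent matching $M$ of size $\nu$, with set of heads $S_M$. The Gram determinant of the vectors $F(e_s)$, $s\in S_M$, is analytic on $\Theta$. If it is nonzero at one point, it is nonzero almost everywhere. In continuous time, $(A,\mu)\mapsto(A,d)$ is a diffeomorphism onto an open subset of $\Theta$, so this conclusion transfers to the Hawkes parameters. Equality then holds generically in (10), which proves both claims.

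It remains to find one such point. We take $d\equiv1$ and build a forest outside which all weights are zero.

**Step 3: Stars.** The edges of $M$ form node-disjoint *stars*. Each has a center $p\notin C$ and a set of leaves $S_p\subseteq C$. On an isolated star with weights $b_s>0$, the system defining $F(c)$ has the solution
$$\xi_p=\eta_p=y(c):=\Big(I+\sum_{s\in S_p}b_s^2W_{sp}W_{sp}^*\Big)^{-1}\sum_{s\in S_p}c_sb_sw_{sp},\qquad\eta_s=-b_sW_{sp}^*y(c).\tag{11}$$
The map $y$ is injective on $\mathbb R^{S_p}$, because the shapes in a star are independent.

Call an admissible forest $\mathcal T\subseteq\mathcal G^*$ with nonzero weights *good* if the following conditions hold:

- it contains $R$;
- it contains every star that it meets;
- its map $F$, restricted to coefficients supported on $S_M\cap\mathcal T$, is injective.

We write $F_{\mathcal T}$ for this restricted map. By (11), the set $R$ together with the stars centered in $R$, with unit weights, is good. We show that a good forest missing a node of $\mathcal G^*$ can be enlarged.

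**Step 4: Enlarging the forest.** Every component of $\mathcal G^*$ meets $R$, so some edge of $\mathcal G^*$ joins $\mathcal T$ to an outside node. We choose a path $\pi$ between a node $v\in\mathcal T$ and a node $q\notin\mathcal T$ as follows.

- If an edge $q\to v$ of $\mathcal G^*$ enters $\mathcal T$ from outside, let $\pi$ be that edge.
- Otherwise, take an edge leaving $\mathcal T$ at a node $v$, and continue along a simple directed path in $\mathcal G^*$ to $C\cup R$. This path cannot re-enter $\mathcal T$, so it ends in $C$. Stop at the first node $q$ after $v$ that lies in $C$ or in a star.

Add $\pi$ to $\mathcal T$, together with the star containing $q$ if there is one. The result is an admissible forest that contains every star it meets. Give the edge of $\pi$ incident to $q$ the weight $a$, and give the other edges of $\pi$ weight one. Write $F_a$ for the map $F$ of the enlarged forest.

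At $a=0$, all that remains attached to $\mathcal T$ is a possibly empty directed path leaving $v$, with no node in $C$. For coefficients supported on $S_M\cap\mathcal T$, equation (6) gives $\eta=0$ on the new nodes of this path. Thus $F_a\to F_{\mathcal T}$ on these coefficients as $a\to0$. If no star was added, any sufficiently small $a\ne0$ gives a good forest.

**Step 5: Choosing the weights of a new star.** Suppose that a star with center $p$ was added, and let $c\in\mathbb R^{S_p}$. On $\mathcal T$, the added part acts as a single source $g_a$ at $v$. Therefore $F_a(c)=\Gamma g_a$, where $\Gamma$ is the map of Lemma C.2 for $\mathcal T$.

Let $w_\pi$ be the convolution of the shapes along $\pi$, and $W_\pi$ its convolution operator. Equations (5)–(6), continuity at $a=0$, and (11) give the following values.

| Position of $\pi$ | $g_a/a$ | Limit as $a\to0$ |
|---|---|---|
| the edge $p\to v$ | $W_{vp}^*\xi_p$ | $W_{vp}^*y(c)$ |
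| from $v$ to the center $p$ | $W_\pi\eta_p$ | $W_\pi y(c)$ |
| from $v$ to a leaf $q$ | $W_\pi\eta_q+c_qw_\pi$ | $-b_qW_\pi W_{qp}^*y(c)+c_qw_\pi$ |

In each case, the limit is a nonzero multiple of $By(c)$ plus a multiple of $w_\pi$, where $B$ is $W_{vp}^*$, $W_\pi$ or $W_\pi W_{qp}^*$. By Lemmas A.2 and C.2, the operator $\Gamma B$ has a finite-dimensional kernel. Hence the preimage
$$E=(\Gamma B)^{-1}\big(\operatorname{range}F_{\mathcal T}+\mathbb R\,\Gamma w_\pi\big)$$
is finite-dimensional. It does not depend on the star weights $b_s$.

By Lemma C.1 with $t_s=b_s^2$, we can choose these weights so that $y(c)\notin E$ for every $c\ne0$. Then $\lim_{a\to0}F_a(c)/a$ lies outside $\operatorname{range}F_{\mathcal T}$ for every $c\ne0$. Consequently, the linear maps
$$(c',c)\longmapsto F_a(c')+F_a(c)/a,\qquad c'\in\mathbb R^{S_M\cap\mathcal T},\quad c\in\mathbb R^{S_p},$$
converge to an injective map. Their domain is finite-dimensional, so they are injective for small $a\ne0$. The enlarged forest is then good.

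**Step 6: Conclusion.** After finitely many enlargements, we obtain a good forest containing every node of $\mathcal G^*$, and hence all of $S_M$. Give all other edges of $\mathcal G$ weight zero. The matrix $(|a_{ij}|)$ is then nilpotent, so this point lies in $\Theta$. The Gram determinant of Step 2 is nonzero there. ∎

## E Proofs of Proposition 4.2 and Corollary 4.7

**Proof of Proposition 4.2.** Suppose that $F(c)=\xi_{O_3}=0$. Equations (5)–(6) successively give $\eta_{O_3}=0$, $\eta_{L_1}=0$ and $\xi_{L_1}=0$. With $T=WW^*$, the equations on the two branches then give
$$\eta_{L_2}=c_1a_{O_1L_2}(I+t_1T)^{-1}w,\qquad\eta_{L_3}=c_2a_{O_2L_3}(I+t_2T)^{-1}w.$$
The remaining equation, (6) at $L_1$, is equivalent to $a_{L_2L_1}\eta_{L_2}+a_{L_3L_1}\eta_{L_3}=0$. Conversely, any $c$ satisfying this relation yields a solution with $\xi_{O_3}=0$.

Thus the rank is below 2 exactly when $(I+t_1T)^{-1}w$ and $(I+t_2T)^{-1}w$ are proportional. Equivalently, $w+t_2Tw$ and $w+t_1Tw$ are proportional. This holds exactly when $t_1=t_2$ or $Tw\in\mathbb Rw$. Under Assumption 1, Lemma C.1 with $E=\mathbb Rw$ excludes the second possibility. For the unit impulse, $Tw=0$, so the rank is always below 2. ∎

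**Proof of Corollary 4.7.** By Proposition 4.1 and Theorem 4.5, generically $\operatorname{rank}\Omega_m\ge\nu$ for large $m$. Adding variables to $\mathbf R$ cannot lower the rank.

Conversely, let $m\ge K$ and $c\in\mathcal N$. Since all parents of $S$ outside $C$ are active, $c^\top\mathbf S$ is a linear combination of $\mathbf C$ plus current noise of $S$. This noise is orthogonal to all past counts and to the current counts of $R$. Hence $c\in\ker\Omega_m$, and $\operatorname{rank}\Omega_m\le\nu$ by (10). Equation (1) completes the proof. ∎

## F Proof of Theorem 5.1

Generically, (3) holds and every submatrix of $A_{C,P}$ has rank equal to the matching number of its support. Let $x\in\mathbb R^P$ have nonempty support $J$, and put
$$Z=\{i\in\operatorname{ch}(J):(A_{C,P}x)_i=0\}.$$
We first show that $|Z|<|J|$.

Take a minimum vertex cover $Z_1\cup J_1$ of the bipartite graph between $Z$ and $J$. By König's theorem, $J_1$ can be matched into $Z\setminus Z_1$. The rows of $A_{Z,J}$ indexed by $Z\setminus Z_1$ are supported on $J_1$. Thus $A_{Z\setminus Z_1,J_1}$ has full column rank and annihilates $x_{J_1}$, which forces $J_1=\emptyset$. No row of $A_{Z,J}$ is zero, so $Z_1=Z$ and $\operatorname{rank}A_{Z,J}=|Z|$. This matrix annihilates $x_J\ne0$, so $|Z|<|J|$.

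If $|J|\ge2$, it follows that
$$|\operatorname{supp}(A_{C,P}x)|\ge|\operatorname{ch}(J)|-|J|+1>|\operatorname{ch}(p)|\qquad\text{for every }p\in J.\tag{12}$$
In particular, the columns of $A_{C,P}$ are independent, and $\operatorname{rank}\Omega=|P|$.

Every basis of $\operatorname{range}\Omega$ consists of the columns of $A_{C,P}X$ for an invertible matrix $X$. Reorder the columns so that all diagonal entries of $X$ are nonzero. By (12), column $p$ of $A_{C,P}X$ has at least $|\operatorname{ch}(p)|$ nonzero entries. Equality holds exactly when column $p$ of $X$ is supported on $\{p\}$. The total number of nonzero entries is therefore minimal exactly when $X$ is diagonal. ∎
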